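\documentclass{article}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{system}[theorem]{System}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\title{A short proof of the Dettmann--Zhang bound for the stabilizability radius of linear switched systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dettmann and Zhang proved that for any set of $m$ real square matrices, singular or not, the stabilizability radius $\tilde\rho$ and the joint spectral subradius $\check\rho$ satisfy $\check\rho/m\le\tilde\rho\le\check\rho$. We give a short, self-contained proof which uses no estimate of areas or volumes. Following an idea of Bang, we choose the signs in a series of vectors so that the sum is as long as possible, and take that sum as the initial state. A separate family of examples shows that, for each $m\ge2$, the constant $1/m$ is the best one that is valid in all dimensions.
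\end{abstract}

\section{Introduction}

In a switched system, a controller can influence the state by selecting one of several modes at each step. Background on the stability of these systems and on the growth of matrix products is given in \cite{sun2011stability} and \cite{jungers2009joint}. For a set $\mathcal M=\{M_1,\dots,M_m\}\subseteq\mathbb R^{n\times n}$, we consider the system
\begin{equation}\label{eq:system}
    x(t)=M_{\sigma(t)}x(t-1),\quad t\ge1,\qquad x(0)=x_0,
\end{equation}
where the switching law $\sigma$ takes values in $\{1,\dots,m\}$. Thus $x(t)=A_{\sigma,t}x_0$, with $A_{\sigma,t}=M_{\sigma(t)}\cdots M_{\sigma(1)}$ and $A_{\sigma,0}=I$.

Two radii measure the lowest growth rate that switching can achieve. Writing $\mathcal M^t$ for the set of products of length $t$, the joint spectral subradius, or lower spectral radius, is
\begin{equation}\label{eq:sub}
    \check\rho=\lim_{t\to\infty}S(t)^{1/t},\qquad S(t)=\inf_{A\in\mathcal M^t}\|A\|.
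\end{equation}
Its value is the same for all matrix norms. The stabilizability radius of Jungers and Mason \cite{jungers2017feedback} is
\begin{equation}\label{eq:stab}
    \tilde\rho=\sup_{x_0\in\mathbb R^n}\inf\{\lambda\ge0\mid \exists\,\sigma,\ \exists\,c>0 \text{ such that } \|x(t)\|\le c\lambda^t\|x_0\|\ \ \forall t\ge0\}.
\end{equation}
They correspond to two notions of stabilizability.
\begin{itemize}
    \item If $\check\rho<1$, a single switching law steers every initial state to zero (uniform stabilizability).
    \item If $\tilde\rho<1$, each initial state is steered to zero by a law of its own (pointwise stabilizability).
\end{itemize}
The distinction between the two goes back to Stanford \cite{stanford1979stability}.

Ref.~\cite{jungers2017feedback} bounds $\tilde\rho$ from below by the least singular value occurring in $\mathcal M$, and Ref.~\cite{dettmann2020lower} gives bounds for nonsingular matrices in terms of determinants. These give no information about the following system.
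\begin{example}[From \cite{dettmann2025singular}]\label{ex:singular}
Let $\mathcal M=\{M_1,M_2\}$, where
\begin{equation}
    M_1=\begin{pmatrix}\frac12&0&0\\0&2&0\\0&0&0\end{pmatrix},\qquad
    M_2=\begin{pmatrix}\cos\frac\pi6&-\sin\frac\pi6&0\\ \sin\frac\pi6&\cos\frac\pi6&0\\0&0&1\end{pmatrix}.
\end{equation}
\end{example}
Dettmann and Zhang \cite[Theorem 2.6]{dettmann2025singular} dealt with such systems by proving that $\check\rho/m\le\tilde\rho\le\check\rho$ without any condition on the matrices. Theirs is the only earlier proof we know. Like the argument of \cite{dettmann2020lower}, it covers the unit sphere by the sets on which the various products are small. It then bounds the areas of these sets, using a formula for spherical caps and the asymptotics of the incomplete beta function. The covering also requires the constant $c$ in \eqref{eq:stab} to be independent of $x_0$, which can be arranged by a result of \cite{jungers2017feedback}.

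Our approach comes from Bang's solution of Tarski's plank problem \cite{bang1951solution}. Its key step is to choose signs that maximize a quadratic expression and then to reverse one of them; see \cite[Lemma 3]{ball1991plank} and the survey \cite{verreault2022plank}. Ball \cite{ball1991plank} proved a plank theorem for Banach spaces and observed that it is a quantitative form of the uniform boundedness principle. M\"uller and Vr\v sovsk\'y \cite{muller2009orbits} used plank theorems to find vectors with large images under a sequence of operators, showing that an operator $T$ has an orbit tending to infinity whenever $\sum_k\|T^k\|^{-1}<\infty$. Lemma \ref{lem:vector} below is an instance of this known principle, and we prove it in full.

In this paper we apply the sign argument to the products of all lengths at once. This yields one initial state for which the required growth holds under every switching law, so the covering, the area estimates and the uniformity of $c$ are all unnecessary. We also show that $1/m$ cannot be replaced by a larger constant depending only on $m$.

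Throughout, $\langle\cdot,\cdot\rangle$ is the Euclidean inner product, and $\|\cdot\|$ is the Euclidean norm of a vector or the induced norm of a matrix.

Section 2 contains the whole proof of the bound. Section 3, which is not needed for that proof, gives systems for which the bound is almost attained.

\section{Proof of the bound for the stabilizability radius}

Here $\mathcal M$ is any set of $m\ge1$ real $n\times n$ matrices. We first construct the initial state.

\begin{lemma}\label{lem:vector}
    For every $0<q<1/m$ there is an $x_0\in\mathbb R^n$ such that
    \begin{equation}
        \|Ax_0\|\ge q^t\|A\|\qquad\text{for all } t\ge1 \text{ and } A\in\mathcal M^t.
    \end{equation}
\end{lemma}
\begin{proof}
    List the products as $A_1,A_2,\dots$, one for each nonempty finite word in $\{1,\dots,m\}$, and put $r_k=q^t$ if the $k$th word has length $t$. Then $\sum_k r_k=\sum_{t\ge1}(mq)^t<\infty$. Since $\|A_k^\top\|=\|A_k\|$, there are unit vectors $u_k,v_k$ with $A_k^\top u_k=\|A_k\|v_k$.

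    Choose signs $\epsilon_k=\pm1$ so that
    \begin{equation}
        x_0=\sum_k\epsilon_kr_kv_k
    \end{equation}
    is as long as possible. The maximum exists because the series converges uniformly in the signs, and so is continuous on the compact space $\{-1,1\}^{\mathbb N}$. Reversing the $k$th sign cannot lengthen the sum, so
    \begin{equation}
        0\le\|x_0\|^2-\|x_0-2\epsilon_kr_kv_k\|^2=4r_k\bigl(\epsilon_k\langle v_k,x_0\rangle-r_k\bigr).
    \end{equation}
    Hence $|\langle v_k,x_0\rangle|\ge r_k$, and
    \[
        \|A_kx_0\|\ge|\langle u_k,A_kx_0\rangle|=\|A_k\|\,|\langle v_k,x_0\rangle|\ge r_k\|A_k\|.\qedhere
    \]
\end{proof}

\begin{theorem}[Dettmann and Zhang]\label{thm:main}
    For any set of $m$ real $n\times n$ matrices,
    \begin{equation}
        \frac{\check\rho}{m}\le\tilde\rho\le\check\rho.
    \end{equation}
\end{theorem}
\begin{proof}
    Let $0<q<1/m$ and $\lambda>\tilde\rho$, and take $x_0$ from Lemma \ref{lem:vector}. By \eqref{eq:stab} there are $\sigma$ and $c>0$ for this $x_0$ such that
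    \begin{equation}
        q^tS(t)\le\|A_{\sigma,t}x_0\|\le c\lambda^t\|x_0\|\qquad\text{for all }t\ge1.
    \end{equation}
    Taking $t$th roots and letting $t\to\infty$ gives $q\check\rho\le\lambda$. The lower bound follows as $q\to1/m$ and $\lambda\to\tilde\rho$.

    For the upper bound, let $\lambda>\check\rho$. By \eqref{eq:sub}, some product of some length $T\ge1$ has norm at most $\lambda^T$. Let $\sigma$ repeat this product periodically. For $t=jT+s$ with $0\le s<T$, we have $\|A_{\sigma,t}\|\le\|A_{\sigma,s}\|\lambda^{jT}\le c\lambda^t$, where $c=\max_{0\le s<T}\lambda^{-s}\|A_{\sigma,s}\|$. Thus $\tilde\rho\le\lambda$, and we let $\lambda\to\check\rho$.
\end{proof}

\begin{remark}
    For an infinite matrix set the lower bound reads $0\le\tilde\rho$, and the proof of the upper bound is unchanged.
\end{remark}

In Example \ref{ex:singular}, the upper left $2\times2$ block of every product has determinant one, and $M_2$ is orthogonal. Hence $S(t)=1$ for all $t$, and $\tilde\rho\ge1/2$. More precisely, for each $0<q<1/2$, Lemma \ref{lem:vector} gives an initial state from which $\|x(t)\|\ge q^t$ for all $t\ge1$, whatever the switching law.

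\section{Systems that almost attain the lower bound}

For $m=1$ the two bounds in Theorem \ref{thm:main} coincide. Now fix $m\ge2$ and $1<\beta<m$. Since $(m-1)/(\beta-1)>1$, every sufficiently large integer $N\ge2$ satisfies
\begin{equation}\label{eq:length}
    (m-1)\sum_{k=1}^N\beta^{-k}\ge1.
\end{equation}
For such an $N$, place the intervals
\begin{equation}
    I_{k,i}=[c_{k,i}-\beta^{-k},\,c_{k,i}+\beta^{-k}],\qquad 1\le k\le N,\quad 1\le i\le m-1,
\end{equation}
end to end in any order, starting at $-1$. Their centers $c_{k,i}$ are distinct, and by \eqref{eq:length} the intervals cover $[-1,1]$. Put
\begin{equation}
    B_{k,i}=\begin{pmatrix}\beta^k&-\beta^kc_{k,i}\\0&1\end{pmatrix},\qquad
    D=\begin{pmatrix}1&0\\0&\beta^{N^2}\end{pmatrix}.
\end{equation}
The controller will select among the $B_{k,i}$ much as one selects digits in the expansion of a real number. To do this with only $m$ modes, we use the standard encoding of a finite automaton by block matrices (compare \cite{kozyakin2014berger}).

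\begin{system}\label{sys:sharp}
    Split $\mathbb R^{2N}$ into $N$ blocks of size two, and write $[y]_k$ for the vector with $y\in\mathbb R^2$ in block $k$ and zeros elsewhere. Define $\mathcal M=\{M_1,\dots,M_m\}$ by
    \begin{equation}
        M_i[y]_k=[B_{k,i}y]_1\quad(i<m),\qquad
        M_m[y]_k=\begin{cases}[y]_{k+1},&k<N,\\ [Dy]_1,&k=N.\end{cases}
    \end{equation}
\end{system}

The matrices $M_1,\dots,M_{m-1}$ are distinct and singular, while $M_m$ is invertible, so $\mathcal M$ has exactly $m$ elements.

\begin{proposition}\label{prop:sharp}
    System \ref{sys:sharp} satisfies $\tilde\rho\le1$ and $\check\rho\ge\beta^{N/(N+1)}$.
\end{proposition}
\begin{proof}
    For $1\le k\le N$ and $i<m$ we have
    \begin{equation}
        M_iM_m^{k-1}[y]_1=[B_{k,i}y]_1,\qquad M_m^N[y]_1=[Dy]_1.
    \end{equation}
    Call these products a $B$-move of length $k$ and a $D$-move of length $N$. All intermediate states of either move have norm $\|y\|$.

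    To show that $\tilde\rho\le1$, it suffices to find a bounded trajectory from each initial state. After one application of $M_1$, the state is $[y]_1$ for some $y=(y_1,y_2)^\top$. If $y_2=0$, then $Dy=y$, and we repeat the $D$-move forever. Otherwise, finitely many $D$-moves lead to a state with $|y_1|\le|y_2|$ and $y_2\ne0$. Then $y_1/y_2$ lies in some $I_{k,i}$, that is,
    \begin{equation}
        |\beta^k(y_1-c_{k,i}y_2)|\le|y_2|.
    \end{equation}
    The corresponding $B$-move therefore preserves both $y_2$ and the inequality $|y_1|\le|y_2|$. Repeating this step gives a bounded trajectory.

    Now let $A\in\mathcal M^t$. Read in order of time, a word for $A$ splits into moves, followed by $s<N$ further copies of the letter $m$. Suppose that the $B$-moves have total length $a$ and that the number of $D$-moves is $j$, so that $a+Nj=t-s$. Then $A[y]_1=[Py]_{s+1}$ for all $y$, where $P$ is upper triangular with diagonal entries $\beta^a$ and $\beta^{N^2j}$. With $\mu=\max\{a,N^2j\}$, we obtain
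    \begin{equation}
        \|A\|\ge\|P\|\ge\beta^\mu,\qquad t-N<a+Nj\le\Bigl(1+\frac1N\Bigr)\mu.
    \end{equation}
    Hence $S(t)\ge\beta^{(t-N)N/(N+1)}$, which gives the bound for $\check\rho$.
\end{proof}

\begin{corollary}
    For every $m\ge2$ and $\gamma>1/m$, there are a dimension $n$ and a set of $m$ real $n\times n$ matrices with $\tilde\rho<\gamma\check\rho$.
\end{corollary}
\begin{proof}
    Choose $\beta\in(1,m)$ with $\gamma\beta>1$. Then choose $N\ge2$ so large that \eqref{eq:length} holds and $\gamma\beta^{N/(N+1)}>1$, and apply Proposition \ref{prop:sharp}.
\end{proof}

\section{Conclusion}

We have derived the inequality $\tilde\rho\ge\check\rho/m$ by testing the definition of $\tilde\rho$ on a longest signed sum of vectors. The number of matrices enters only through the convergence of the geometric series $\sum_t(mq)^t$.

System \ref{sys:sharp} shows that any improvement of the constant must use more information about $\mathcal M$ than its cardinality. Our examples approach the bound only as their dimension grows, and they contain singular matrices. What is the best constant when both $m$ and $n$ are fixed? Does it change if all the matrices are required to be invertible?

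\end{document}
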